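\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Dimension-independent learning curve exponents of many-channel steerable convolutional neural networks with polynomial activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central purpose of relating neural networks to Gaussian processes (GP) is the prediction of learning curves. We carry this out for steerable convolutional neural networks (CNN) with $SE(d)$ symmetry, $d\ge2$. The networks have $L$ hidden layers, fixed field types, polynomial activations of degree $k\ge2$ and i.i.d.\ Gaussian weights on radial frequency shells. The inputs are isotropic Gaussian fields with spectral density of order $|p|^{-d-a}$. Under a nondegeneracy condition, which holds for vector-valued cubic networks, the eigenvalues of the many-channel kernel are of exact order $j^{-1-a/d_L}$, where $d_L=2-2^{-L}$. For targets drawn from this GP the error after $P$ examples is of exact order $P^{-a/(a+d_L)}$ with label noise and $P^{-a/d_L}$ without it. These exponents do not depend on $d$. On the same noisy data, ridge regression with the kernel of the unconstrained CNN has error at least of order $P^{-a/(a+d)}$, whatever the ridge. For sufficiently deep networks the same bound holds after averaging the unconstrained CNN over all rotations, with $d$ lowered only by $\dim SO(d)/k^L$.
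\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) with random weights become Gaussian processes (GPs) when the number of channels grows, see \cite{novak,garriga} and refs.\ therein. Much of the interest in this limit comes from the hope of computing learning curves, i.e., the test error as a function of the number $P$ of examples, by the methods of quantum field theory \cite{cmr}. Such curves are governed by the eigenvalues of the GP kernel with respect to the input distribution \cite{opper,jin}. The difficult step is to find these eigenvalues for a given architecture.

Steerable CNNs \cite{cohen,weiler} respect rotations by imposing a constraint on every filter. Demichev and Kryukov \cite{dk} showed how to take their many-channel limit for $SE(2)$: the field types stay fixed, their multiplicities grow, and only the radial modes of the filters are drawn independently, in the Fourier space. They proposed to use this limit to analyze the effect of symmetry on performance. The experimental picture is mixed. Equivariant architectures have been reported to have better scaling exponents, while averaging an unconstrained network over the group left its exponent unchanged \cite{ngo}. In other experiments data augmentation closed the gap \cite{brehmer}.

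The theory of invariant kernel methods describes the gain due to the symmetry itself \cite{mei,bietti,tahmasebi}. On a finite-dimensional input manifold, a finite group multiplies the sample size by a constant, and a continuous group reduces the dimension by at most its own dimension \cite{tahmasebi}. The tangent kernels of group convolutional networks are related to group averages of unconstrained ones \cite{misof}. Spectra of deep convolutional kernels are known for finite-dimensional inputs and without the rotation constraint \cite{xiao,geifman,cagnetta}. The results closest to ours concern Gaussian inputs with a power-law spectrum, for which polynomial dot-product kernels and random features \emph{inherit} the exponent of the input, up to logarithms \cite{wortsman,paquette}.

In the present work we show that the construction of \cite{dk}, with polynomial activations applied in the coordinate space, obeys a different law. The inputs are drawn from an equivariant GP \cite{holderrieth} on $\R^d$ with a power-law spectrum. For a nondegenerate network with $L$ hidden layers we determine the kernel eigenvalues and the Bayesian learning curve up to constant factors. In the exponents the dimension $d$ is replaced by
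\begin{equation}\label{eq:dL}
d_L=2-2^{-L}.
\end{equation}
We then keep the targets, add label noise and remove the constraint from the learner. The effective dimension is now at least $d$. After averaging over rotations it is still at least $d-\dim SO(d)/k^L$ for sufficiently large $L$, where $k$ is the degree of the activations. Thus a constraint in every layer can improve the exponent by more than symmetrization does. The upper bounds combine power counting for tree diagrams, in the spirit of \cite{weinberg}, with a dyadic summation of the kind used in hyperbolic cross approximation \cite{dung}.

\section{Many-channel steerable CNNs with Gaussian input fields}\label{sec:setup}

Fix $d\ge2$, $L\ge1$, $k\ge2$, and put $m=k^L$. For $l=0,\dots,L$ let $U_l$ and $V_l$ be nonzero finite-dimensional real orthogonal representations of $SO(d)$, possibly reducible. All these actions are denoted by $\rho$. Let $\varphi_l:V_{l-1}\to U_l$, $l\ge1$, be equivariant polynomial maps of degree at most $k$. For an input $f:\R^d\to U_0$, the activations and pre-activations are
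\begin{equation}\label{eq:net}
y^0_1=f,\qquad z^l_i=\frac1{\sqrt{n_l}}\sum_{j=1}^{n_l}\omega^l_{ij}\star y^l_j,\qquad y^{l+1}_i(x)=\varphi_{l+1}\big(z^l_i(x)\big).
\end{equation}
The multiplicities are $n_0=1$ and $n_1=\dots=n_L=n$. The output is $F(f)=z^L_1(0)\in V:=V_L$. By translation equivariance this functional determines the whole output field.

In the Fourier space the filter $\omega^l_{ij}$ acts as multiplication by
\begin{equation}\label{eq:filter}
\sum_\alpha\xi^l_{ij\alpha}\,\Omega^l_\alpha(p),\qquad \xi^l_{ij\alpha}\sim\cN(0,1)\ \text{i.i.d.}
\end{equation}
The label $\alpha=(r,b)$ consists of a radial mode $r\in\{0,1,2,\dots\}$ and an angular mode $b$ from a fixed finite set. The matrices $\Omega^l_\alpha(p)\in\operatorname{Hom}(U_l,V_l)\otimes\mathbb C$ are measurable in $p$ and uniformly bounded, and $\Omega^l_\alpha(-p)=\overline{\Omega^l_\alpha(p)}$. For a fixed $w$ they satisfy
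\begin{equation}\label{eq:constraint}
\Omega^l_\alpha(gp)=\rho(g)\Omega^l_\alpha(p)\rho(g)^{-1}\quad\forall g\in SO(d),\qquad
\Omega^l_{r,b}(p)=0\ \text{ if }\ \big||p|-r\big|>w .
\end{equation}
The basic example is $\Omega_{r,b}(p)=\chi(|p|-r)\,\Theta_b(p/|p|)$ for $p\ne0$, $\Omega_{r,b}(0)=0$, with steerable angular modes $\Theta_b$. When $\chi$ is the indicator of $[0,1)$, this is the prior of \cite{dk} with one independent weight per shell and mode. Smooth overlapping windows $\chi$ are allowed as well.

The input is a centered stationary Gaussian field with law $\mu$. Its spectral density obeys $S(gp)=\rho(g)S(p)\rho(g)^{-1}$ and
\begin{equation}\label{eq:input}
c\,(1+|p|)^{-d-a}\preceq S(p)\preceq C\,(1+|p|)^{-d-a}
\end{equation}
for some $a,c,C>0$. An example is a field with independent Mat\'ern components of smoothness $a/2$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ may depend on the architecture (including $d$ and $L$), on $S$ and on the noise level. They never depend on $n$, $P$, the ridge, or the parameters $N$, $R$ used below.

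We regard each feature field, evaluated at the origin, as an element of $L^2(\mu)$, with norm $\|\cdot\|$. In particular $y^0$ is the functional $f\mapsto f(0)$. Let $\cH_q(V)$ be the sum of the $V$-valued Wiener chaoses of orders at most $q$, so that $z^l_i\in\cH_{k^l}(V_l)$. We use three standard facts \cite{janson,major}.
\begin{itemize}
\item \emph{Hypercontractivity.} For Hilbert-space-valued polynomials of degree at most $q$ in Gaussian variables, every $L^r$ norm, $r<\infty$, is at most $C_{q,r}$ times the $L^2$ norm. Hence pointwise multilinear maps are bounded on the spaces $\cH_q$.
\item \emph{Symbols.} Write $f(x)=\int e^{ipx}S(p)^{1/2}W(dp)$ with a white noise $W$. Every $u\in\cH_q(V)$ is a sum of multiple Wiener--It\^o integrals of symmetric functions $u_j(p_1,\dots,p_j)\in\operatorname{Hom}(U_0^{\otimes j},V)\otimes\mathbb C$, $j\le q$, and $\|u\|^2=\sum_j j!\,\|u_j\|_{L^2}^2$. We call $u_q$ the top symbol. A filter $\Omega$ multiplies $u_j$ by its value at the total momentum $p_1+\dots+p_j$. This is how the convolutions in (\ref{eq:net}) are understood.
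\item \emph{Product formula.} The top symbol of a product is the symmetrized product of the top symbols. If the total momenta of the factors lie in given compact sets, the total momentum of the product lies in the sum of these sets.
\end{itemize}
Spaces are complexified when convenient, which does not change eigenvalues. We write $u^{\otimes2}$ for the positive rank-one operator generated by $u$. At each $p$ only boundedly many $\Omega_\alpha^l(p)$ are nonzero, so
\begin{equation}\label{eq:bessel}
\sum_\alpha\|\Omega^l_\alpha u\|^2\lesssim\|u\|^2,\qquad \sum_{\alpha:\ r\ge R}\|\Omega^0_\alpha y^0\|^2\lesssim(1+R)^{-a}.
\end{equation}

\begin{proposition}[\textit{cf.}\ \cite{novak,dk}]\label{prop:limit}
As $n\to\infty$, $F$ converges in law in $\cH_m(V)$ to $\cN(0,K)$, where $K=K_L$ and
\begin{equation}\label{eq:rec}
K_0=\sum_\alpha(\Omega^0_\alpha y^0)^{\otimes2},\qquad
K_l=\sum_\alpha\Omega^l_\alpha\ \E_{z\sim\cN(0,K_{l-1})}\big[\varphi_l(z)^{\otimes2}\big]\ \Omega^{l*}_\alpha .
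\end{equation}
\end{proposition}

\begin{proof}
Given the previous layers, the $z^l_i$ are i.i.d.\ $\cN(0,\widehat K_l)$. Here $\widehat K_0=K_0$, and $\widehat K_l$ is given by (\ref{eq:rec}) with the expectation replaced by $n^{-1}\sum_j\varphi_l(z_j^{l-1})^{\otimes2}$. By (\ref{eq:bessel}), the map $X\mapsto\sum_\alpha\Omega_\alpha X\Omega_\alpha^*$ is bounded in the trace norm $\|\cdot\|_1$.

Let $K^{(n)}\to K_l$ in this norm. By the Powers--St\o rmer inequality \cite{powers}, $z^{(n)}\sim\cN(0,K^{(n)})$ and $z\sim\cN(0,K_l)$ can be coupled so that $\E\|z^{(n)}-z\|^2\le\|K^{(n)}-K_l\|_1$. Hypercontractivity then gives $\E\|\varphi_{l+1}(z^{(n)})^{\otimes2}-\varphi_{l+1}(z)^{\otimes2}\|_1\to0$. Combine this with the law of large numbers in the trace class, and condition on $\widehat K_l$. It follows that $\widehat K_l\to K_l$ in probability implies $\widehat K_{l+1}\to K_{l+1}$ in probability. The same coupling at $l=L$ gives the convergence in law.
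\end{proof}

The operator $K$ is the integral operator of the GP kernel with respect to $\mu$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, and put $\Delta_K(N)=\sum_{j>N}\lambda_j$. We draw a target $F\sim\cN(0,K)$ and, independently, inputs $f_1,\dots,f_P\sim\mu$. The labels are $Y_i=F(f_i)+\sigma\epsilon_i$, with independent standard Gaussian $\epsilon_i\in V$. The learning curve is the error of the posterior mean,
\[
\varepsilon(P)=\E\,\big\|F-\E[F\mid f_1,Y_1,\dots,f_P,Y_P]\big\|^2 .
\]

Lower bounds must exclude degenerate networks, such as linear ones. Write the homogeneous part of degree $k$ of $\varphi_l$ as $B_l(z,\dots,z)$, with $B_l$ symmetric and multilinear. We call the network \emph{nondegenerate} if, for some $c,r_0>0$ and in every layer,
\begin{equation}\label{eq:nondeg}
B_l:V_{l-1}^{\otimes k}\to U_l\ \text{ is onto},\qquad
\sum_\alpha\Omega^l_\alpha(p)\Omega^l_\alpha(p)^*\succeq c\quad\text{for }|p|\ge r_0 .
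\end{equation}
With $\varphi(z)=|z|^2z$ this holds for the complex channels and single-mode filters of \cite{dk}, since those filters are unitary on their shells. In any dimension it holds for vector fields, $U_l=V_l=\R^d$, with the same activation and windows, as soon as the identity is one of the angular modes.

\begin{theorem}\label{thm:main}
For a nondegenerate network (\ref{eq:net})--(\ref{eq:constraint}) with inputs (\ref{eq:input}),
\[
\lambda_j\asymp j^{-1-a/d_L},\qquad
\varepsilon(P)\asymp
\begin{cases}P^{-a/(a+d_L)},&\sigma>0,\\ P^{-a/d_L},&\sigma=0.\end{cases}
\]
The upper bounds do not require nondegeneracy. The upper bounds on $\varepsilon(P)$ also hold, uniformly in $n$, when the prior of $F$ is that of the network with finite multiplicity $n$.
\end{theorem}

To measure what the constraint contributes, we untie the weights within each shell. Let $\chi_\nu\ge0$, $\nu\in\mathbb Z^d$, be even measurable functions with $\sum_\nu\chi_\nu=1$, each supported within distance $w$ of $\{\nu,-\nu\}$ (enlarge $w$ if necessary). The \emph{unconstrained} network has the same spaces $U_l,V_l$ and the same activations, but every nonzero product $\chi_\nu\Omega^l_\alpha$ receives its own weight in (\ref{eq:filter}). For each $\nu$ one may add boundedly many further uniformly bounded real filters with the same support restriction, e.g., $\chi_\nu$ times a basis of all matrices. The steerable filters are recovered by tying the weights.

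Let $K'$ be the many-channel kernel of the unconstrained network. Let $\Pi$ be the orthogonal projection onto equivariant functionals, $(\Pi u)(f)=\int_{SO(d)}\rho(g)\,u(g^{-1}\cdot f)\,dg$. Then $\Pi K'\Pi$ is the kernel of the unconstrained network averaged over all rotations. Ridge regression with a kernel $\Sigma$ and ridge $t>0$ returns the minimizer $\widehat F$ of $P^{-1}\sum_i|u(f_i)-Y_i|^2+t\|u\|_\Sigma^2$, where $\|u\|_\Sigma=\|\Sigma^{-1/2}u\|$.

\begin{theorem}\label{thm:sep}
Let the steerable network be nondegenerate, $F\sim\cN(0,K)$, $\sigma>0$ and $\gamma=\dim SO(d)$. For all large $P$,
\[
\inf_{t>0}\E\|\widehat F-F\|^2\gtrsim
\begin{cases}
P^{-a/(a+d)},&\text{if }\Sigma=K',\\
P^{-a/(a+d-\gamma/k^L)},&\text{if }\Sigma=\Pi K'\Pi\text{ and }ak^L>\gamma .
\end{cases}
\]
\end{theorem}

For $d=2,3$ and $k\ge3$ one has $d-\gamma/k^L>d_L$ at every depth. For instance, take cubic vector networks with $d=3$, $L=2$ and $a=2/3$. The steerable exponent is $8/29$, whereas it is at most $1/5$ for the averaged network and at most $2/11$ for the unconstrained one.

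There are two main problems in the proofs. (1) The recursion (\ref{eq:rec}) mixes all frequency scales and has no evident eigenbasis. We solve this by expanding the output in tree diagrams and counting their radial labels scale by scale. (2) The inputs are infinite-dimensional and the kernels are unbounded, so the learning bounds for bounded kernels do not apply. We solve this by using hypercontractivity in place of boundedness.

\section{Power counting and the learning curve of steerable CNNs}

\subsection{Tree diagrams and the upper bound on the spectrum}\label{sec:upper}

Write $\varphi_l(z)=\sum_{q=0}^kB_{l,q}(z,\dots,z)$ with $q$-linear $B_{l,q}$, so that $B_{l,k}=B_l$. Substitution in (\ref{eq:net}) expresses $F$ as a finite sum over rooted trees $T$. The root has level $L$. A vertex of level $l\ge1$ has $q\in\{0,\dots,k\}$ ordered children of level $l-1$. The vertices of level $0$ are called \emph{legs}. A \emph{labeling} $\tau$ assigns a filter label to each vertex. It defines a deterministic functional, the \emph{diagram} $\Phi_\tau$, by the rules
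\[
\Phi=\Omega^0_\alpha y^0\ \text{ at a leg},\qquad
\Phi=\Omega^l_\alpha B_{l,q}(\Phi_1,\dots,\Phi_q)\ \text{ at a vertex of level } l\ge1 .
\]

Give each leg $i$ an integer scale $s_i\ge0$ and put $|s|=\sum_is_i$. Let $F_{T,s}$ be the contribution of $T$ in which the first-layer filter at leg $i$ is restricted to the modes with $2^{s_i}\le r+1<2^{s_i+1}$. It belongs to the span $W_{T,s}$ of the corresponding diagrams. For every integer $e\ge1$, uniformly in $n$ and $s$,
\begin{equation}\label{eq:moments}
\E\|F_{T,s}\|^{2e}\le C_e\,2^{-a|s|e}.
\end{equation}
This follows by induction on the level. At a leg we have a Gaussian element of total variance $\lesssim2^{-as_i}$, by (\ref{eq:bessel}). Through $B_{l,q}$ the bounds multiply, by H\"older's inequality. If $y_1,\dots,y_n$ are the resulting parts of the activations, the next pre-activation is conditionally Gaussian with total variance $\lesssim n^{-1}\sum_j\|y_j\|^2$, and Jensen's inequality completes the step. In particular, the expansion $F=\sum_{T,s}F_{T,s}$ converges absolutely in all moments.

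Next we bound $\dim W_{T,s}$. For a set $H$ of legs, let $\beta(H)$ be the number of branching vertices of the subtree that joins $H$ to the root, i.e., of vertices with at least two children in this subtree. Put
\[
D(H)=|H|+\beta(H),\qquad D(s)=\sum_{u\ge1}D\big(\{i:s_i\ge u\}\big).
\]
We claim that
\begin{equation}\label{eq:dim}
\dim W_{T,s}\lesssim2^{D(s)} .
\end{equation}
Consider a vertex $v$ of a nonzero diagram, and let $r_1\ge r_2\ge\cdots$ be the radial labels of its children, with missing ones set to zero. The product formula and (\ref{eq:constraint}) give $|r_v-r_1|\lesssim1+r_2$. By induction $1+r_v\lesssim2^{s(v)}$, where $s(v)$ is the largest scale of a leg at or below $v$, or $0$ if there is none. Once the children are labeled, there are therefore $\lesssim2^{s'(v)}$ possible labels at $v$. Here $s'(v)$ is the second largest of the values $s(\cdot)$ at the children, counted with multiplicity, or $0$ if there are fewer than two children. The legs can be labeled in $\lesssim2^{|s|}$ ways. Finally, $s'(v)\ge u$ exactly when $v$ is a branching vertex for $\{i:s_i\ge u\}$. Hence $|s|+\sum_vs'(v)=D(s)$, which proves (\ref{eq:dim}).

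The dimension $d$ does not enter this count. The number $d_L$ arises as follows.

\begin{lemma}\label{lem:count}
Every nonempty set $H$ of legs satisfies $D(H)\le d_L|H|$. Equality is possible only if $|H|=2^L$.
\end{lemma}

\begin{proof}
We show that $\beta(H)\le(1-2^{-L})|H|$ by induction on $L$, the case $L=0$ being trivial. Let $H_1,\dots,H_q$ be the nonempty parts of $H$ below the children of the root. Any tree gives $\beta(H_i)\le|H_i|-1$, and the induction hypothesis gives $\beta(H_i)\le(1-2^{1-L})|H_i|$. The average of these bounds is $\beta(H_i)\le(1-2^{-L})|H_i|-\frac12$. Thus
\[
\beta(H)=\mathbf 1_{q\ge2}+\sum_i\beta(H_i)\le(1-2^{-L})|H|+\mathbf 1_{q\ge2}-q/2\le(1-2^{-L})|H| .
\]
Equality forces $q=2$ and equality in the induction hypothesis for both parts.
\end{proof}

Put $\theta=d_L/(d_L+a/2)$ and $h=2^L$. We claim that for $\Lambda\ge1$
\begin{equation}\label{eq:sum}
\sum_s\min\big(2^{D(s)},\,\Lambda2^{-a|s|/2}\big)\lesssim\Lambda^\theta .
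\end{equation}
It suffices to sum over one ordering $s_1\ge\dots\ge s_q$ of the $q$ legs. Put $u_i=s_i-s_{i+1}$, with $s_{q+1}=0$, and $D_i=D(\{1,\dots,i\})$. Then $D(s)=\sum_iu_iD_i$ and $|s|=\sum_iiu_i$. We first sum over $u_h$, using $D_h\le d_Lh$ and the two-sided geometric series
\[
\sum_{u\in\mathbb Z}\min\big(X2^{d_Lhu},\,X'2^{-ahu/2}\big)\lesssim X^{1-\theta}X'^{\,\theta}.
\]
If $q<h$ we use $\min(X,X')\le X^{1-\theta}X'^{\,\theta}$ instead. Since $\theta a/2=(1-\theta)d_L$, what remains is
\[
\Lambda^\theta\prod_{i\ne h}\ \sum_{u\ge0}2^{u(1-\theta)(D_i-d_Li)} .
\]
These series converge by Lemma~\ref{lem:count}, and (\ref{eq:sum}) follows.

Let $W$ be the sum of those $W_{T,s}$ for which $2^{D(s)}\le\Lambda2^{-a|s|/2}$. By (\ref{eq:dim}) and (\ref{eq:sum}), $\dim W\lesssim\Lambda^\theta$. By (\ref{eq:moments}), (\ref{eq:sum}) and the triangle inequality, $(\E\dist(F,W)^2)^{1/2}\lesssim\Lambda^{\theta-1}$. Note that $2(1-\theta)/\theta=a/d_L$. So for every $N\ge1$ there is a deterministic subspace $W_N\subset\cH_m(V)$, independent of $n$, with
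\begin{equation}\label{eq:width}
\dim W_N\le N,\qquad\E\dist(F,W_N)^2\lesssim N^{-a/d_L}.
\end{equation}
By Proposition~\ref{prop:limit} and Fatou's lemma the same holds for $F\sim\cN(0,K)$. Therefore $\Delta_K(N)\lesssim N^{-a/d_L}$ and $\lambda_{2N}\le\Delta_K(N)/N\lesssim N^{-1-a/d_L}$.

\subsection{The lower bound on the spectrum}\label{sec:lower}

From now on $\tau$ denotes a labeling of the complete $k$-ary tree, which has $m$ legs. Call $(p_1,\dots,p_m)$ \emph{separated} if $\big||p_i|-|p_j|\big|>2w$ for all $i\ne j$. Let $Q$ be the orthogonal projection of $\cH_m(V)$ that keeps only the top symbol, and only on separated configurations.

\begin{lemma}\label{lem:diagrams}
For the steerable network there is $c_L>0$ such that
\[
K\succeq\sum_\tau\Phi_\tau^{\otimes2},\qquad QKQ=c_L\sum_\tau(Q\Phi_\tau)^{\otimes2}.
\]
The same relations hold for $K'$ and the diagrams of the unconstrained network.
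\end{lemma}

\begin{proof}
We use induction on the level $l$ and write $Q_l$ for the projection at that level. At $l=0$ both relations are equalities. Let $z\sim\cN(0,K_{l-1})$.

By the first relation we may write $z=\sum_\tau\xi_\tau\Phi_\tau+z'$, with i.i.d.\ standard Gaussians $\xi_\tau$ and an independent Gaussian $z'$. Let $\mathrm{He}$ be the Hermite monomial in the $\xi_\tau$ associated with a multiset $\{\tau_1,\dots,\tau_k\}$. Gaussian integration by parts gives $\E[\varphi_l(z)\mathrm{He}]=k!\,B_l(\Phi_{\tau_1},\dots,\Phi_{\tau_k})$. The multiset has $k!/\E[\mathrm{He}^2]$ orderings. Bessel's inequality therefore yields
\[
\E\,\varphi_l(z)^{\otimes2}\succeq k!\sum_{\tau_1,\dots,\tau_k}B_l(\Phi_{\tau_1},\dots,\Phi_{\tau_k})^{\otimes2}.
\]
Substitution in (\ref{eq:rec}) gives the first relation at level $l$.

Every part of a separated configuration is separated. By the product formula, $Q_lB_l(u_1,\dots,u_k)$ thus depends only on the $Q_{l-1}u_i$. Also, $Q_l$ annihilates the terms of $\varphi_l(z)$ of degree less than $k$. By the induction hypothesis, $Q_{l-1}z$ has the law of $c_{l-1}^{1/2}\sum_\tau\xi_\tau Q_{l-1}\Phi_\tau$. Hence $Q_l\varphi_l(z)$ has the law of
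\[
c_{l-1}^{k/2}\sum_{\tau_1,\dots,\tau_k}\xi_{\tau_1}\cdots\xi_{\tau_k}\ Q_lB_l(\Phi_{\tau_1},\dots,\Phi_{\tau_k}).
\]
A term with a repeated $\tau_i$ vanishes, because two of its legs lie in one shell of width $2w$. The remaining monomials are orthonormal as the set $\{\tau_1,\dots,\tau_k\}$ varies. Since $Q_l$ commutes with filters, the second relation follows with $c_l=k!\,c_{l-1}^k$.

The filters of the unconstrained network are supported in the shells $\big||p|-|\nu|\big|\le w$, so the same proof applies to it.
\end{proof}

The top symbol of $\Phi_\tau$ is the symmetrization of the \emph{amplitude} $A_\tau(p_1,\dots,p_m)$, given by the Feynman rules
\[
A=\Omega^0_\alpha(p_i)S(p_i)^{1/2}\ \text{ at leg } i,\qquad
A=\Omega^l_\alpha(p_v)\,B_l\,(A_1\otimes\dots\otimes A_k)\ \text{ at a vertex } v .
\]
Here $p_v$ is the sum of the momenta of the legs below $v$. We write $|A|$ for the Hilbert--Schmidt norm and put $\pi(p)=\prod_i(1+|p_i|)^{-d-a}$. For both networks $|A_\tau(p)|^2\lesssim\pi(p)$, and only boundedly many amplitudes are nonzero on any unit ball. Induction on the level, using (\ref{eq:input}), (\ref{eq:nondeg}) and $B_lB_l^*\succ0$, gives for the steerable network
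\begin{equation}\label{eq:amp}
\sum_\tau A_\tau(p)A_\tau(p)^*\succeq c\,\pi(p)\qquad\text{if }|p_v|\ge r_0\text{ at all vertices.}
\end{equation}
We shall also use a consequence of the Cauchy--Schwarz inequality. If at each point at most $C$ of the functions $v_\tau$ are nonzero, then
\begin{equation}\label{eq:overlap}
\Big\|\sum_\tau v_\tau^{\otimes2}\Big\|\le C\sup_\tau\|v_\tau\|^2 .
\end{equation}

Choose a set $H$ of \emph{hard} legs. For large $R$ put $R_i=R$ if $i\in H$ and $R_i=1$ otherwise, and define
\begin{equation}\label{eq:region}
\cD_R=\big\{p:\ \big||p_i|-4^iM_0R_i\big|\le R_i,\ \ i=1,\dots,m\big\}.
\end{equation}
If the constant $M_0$ is large enough, the following holds on $\cD_R$ for all large $R$. The ranges of the $|p_i|$ are at mutual distances greater than $2w$. Every nonempty partial sum of the $p_i$ has length at least $r_0$, and at least $R$ if it contains a hard leg.

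Let $Ju$ be the restriction of the top symbol of $u$ to $\cD_R$, so that $\|J\|\le1$. Let $\cT_R$ be the set of labelings whose amplitude does not vanish identically on $\cD_R$. For $\tau\in\cT_R$ the shell at leg $i$ meets the range of $|p_i|$ and no other range. Only the identity permutation then survives the symmetrization, so
\begin{equation}\label{eq:J}
J\Phi_\tau=A_\tau/m!\quad\text{on }\cD_R,\qquad\tau\in\cT_R .
\end{equation}
This too holds for both networks.

Now let $H$ consist of the $h=2^L$ legs of a complete binary subtree with the same root. This subtree has $2h-1$ vertices. For vectors $q_i$, $i\in H$, and a vertex $v$ of the subtree, let $q_v$ be the sum of the $q_i$ below $v$. Choose the $q_i$ with $|q_i|=4^iM_0$ so that $q_{v'}$ and $q_{v''}$ are linearly independent for all siblings $v',v''$ of the subtree. All these sums are nonzero and $d\ge2$, so this can be arranged level by level by rotating all the vectors below one sibling.

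At this point the map $(q_i)_{i\in H}\mapsto(|q_v|)_v\in\R^{2h-1}$ is a submersion. Indeed, a relation $\sum_vc_v\,d|q_v|=0$ means that $\sum_vc_vq_v/|q_v|=0$ along the path from each hard leg to the root. Comparing the paths of two sibling legs shows that both their coefficients vanish. The same comparison then applies one level higher, and so on up to the root.

Fix a small $\delta>0$ and let $\cD'_R$ be the part of $\cD_R$ on which $|p_i-Rq_i|\le\delta R$ for $i\in H$. Its volume is $\asymp R^{dh}$, and $\pi\asymp R^{-(d+a)h}$ on it. The other legs have bounded momenta. Hence, where $A_\tau\ne0$, each of the $2h-1$ lengths of the sums of hard momenta is confined to an interval of bounded length. Rescaling by $R$ and using the submersion property, we get
\[
\vol\big(\cD'_R\cap\{A_\tau\ne0\}\big)\lesssim R^{dh-(2h-1)} .
\]
Let $J'$ be the restriction of the top symbol to $\cD_R'$ and $X=\sum_{\tau\in\cT_R}(J'\Phi_\tau)^{\otimes2}$. From (\ref{eq:amp}), (\ref{eq:overlap}) and (\ref{eq:J}),
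\[
\tr X\gtrsim R^{-ah},\qquad\|X\|\lesssim R^{-ah-(2h-1)} .
\]
By Lemma~\ref{lem:diagrams}, $J'KJ'^*\succeq X$. Thus $\Delta_K(N)\ge\tr X-N\|X\|\gtrsim R^{-ah}$ whenever $N\le cR^{2h-1}$, for a small $c>0$. Since $(2h-1)/h=d_L$, we obtain, together with Section~\ref{sec:upper},
\begin{equation}\label{eq:tail}
\Delta_K(N)\asymp N^{-a/d_L}.
\end{equation}
For a large fixed integer $C$ this gives $CN\lambda_N\ge\Delta_K(N)-\Delta_K(CN)\gtrsim N^{-a/d_L}$. The eigenvalue statement of Theorem~\ref{thm:main} is proved.

\subsection{From the spectrum to the learning curve}

We use a theorem of Oliveira \cite[Theorem 3.1]{oliveira}. Let $G_1,\dots,G_P$ be i.i.d.\ positive semidefinite $N\times N$ matrices with mean $I$. Suppose that $\E(v^TG_1v)^2\le C^2|v|^4$ for all $v$, where $C>1$. Then, with probability at least $1-\delta$,
\[
\frac1P\sum_iG_i\succeq\Big(1-7C\sqrt{(N+2\ln(2/\delta))/P}\Big)I .
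\]

\begin{lemma}\label{lem:ls}
There are $c_*,C_*>0$, depending only on $m$, with the following property. Let $F$ have any prior on $\cH_m(V)$ with $\E\|F\|^2<\infty$, and let $W\subset\cH_m(V)$ have dimension $N\le c_*P$. Then for every $\sigma\ge0$
\[
\varepsilon(P)\le C_*\big(\E\dist(F,W)^2+\sigma^2N/P+e^{-c_*P}\,\E\|F\|^2\big).
\]
\end{lemma}

\begin{proof}
The posterior mean has the smallest error of all estimators, so it suffices to exhibit one that obeys the bound. Let $e_1,\dots,e_N$ be an orthonormal basis of $W$, and let $e(f):\R^N\to V$ have columns $e_j(f)$. By hypercontractivity, Oliveira's theorem applies to $G_i=e(f_i)^*e(f_i)$. For small $c_*$ it shows that $\bar G=P^{-1}\sum_iG_i\succeq I/2$ with probability at least $1-2e^{-c_*P}$. On this event we use least squares in $W$, and otherwise we return $0$.

Let $u$ be the component of $F$ orthogonal to $W$. The least squares solution differs from $F-u$ by the element with coordinates
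\[
\bar G^{-1}\,\frac1P\sum_ie(f_i)^*\big(u(f_i)+\sigma\epsilon_i\big).
\]
Given $F$, the summands are i.i.d.\ and centered. Their second moment is at most $\sum_j\int|e_j|^2|u|^2d\mu+\sigma^2N$, which is at most $C_mN\|u\|^2+\sigma^2N$ by hypercontractivity. The bound follows.
\end{proof}

Apply Lemma~\ref{lem:ls} to the spaces (\ref{eq:width}). Take $N\asymp P^{d_L/(a+d_L)}$ if $\sigma>0$ and $N=\lfloor c_*P\rfloor$ if $\sigma=0$. This proves the upper bounds on $\varepsilon(P)$, both for finite $n$ and in the limit.

The lower bounds follow from standard arguments, \textit{cf.}\ \cite{opper}. Given the inputs, the Gaussian posterior mean is linear in the labels. It thus lies in a subspace of dimension at most $P\dim V$ that is independent of $F$. Hence $\varepsilon(P)\ge\Delta_K(P\dim V)$, and (\ref{eq:tail}) settles the case $\sigma=0$.

For $\sigma>0$ consider the coefficient of $F$ along the eigenfunction $e_j$ of $K$. Even if all other coefficients are revealed, its posterior variance is $(\lambda_j^{-1}+\sigma^{-2}\sum_i|e_j(f_i)|^2)^{-1}$. By Jensen's inequality,
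\[
\varepsilon(P)\ge\sum_j\big(\lambda_j^{-1}+P/\sigma^2\big)^{-1}\gtrsim P^{-a/(a+d_L)} .
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Unconstrained and rotation-averaged CNNs}

We prove both cases of Theorem~\ref{thm:sep} together. Put $\kappa=0$ if $\Sigma=K'$ and $\kappa=\gamma$ if $\Sigma=\Pi K'\Pi$. In both cases $am>\kappa$. We use the region (\ref{eq:region}) with all $m$ legs hard, and put $t_R=R^{-(d+a)m}$, so that $\pi\asymp t_R$ on $\cD_R$. Labelings of the steerable network are denoted by $\tau$, and those of the unconstrained network by $\tau'$.

\begin{lemma}\label{lem:sigma}
For large $R$:
\begin{enumerate}
\item[(i)] $\Delta_\Sigma(N)\le C_\eta N^{-a/d+\eta}$ for every $\eta>0$ and all $N\ge1$;
\item[(ii)] $\|J\Sigma J^*\|\lesssim t_R$;
\item[(iii)] $\Sigma$ has at least $cR^{dm-\kappa}$ eigenvalues that are $\ge ct_R$, for some $c>0$.
\end{enumerate}
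\end{lemma}

\begin{proof}
(i) Repeat Section~\ref{sec:upper} with $|\nu|$ in place of $r$. The bound (\ref{eq:moments}) is unchanged. Leg $i$ now has $\lesssim2^{ds_i}$ labels. At any other vertex $\nu$ is within a bounded distance of a signed sum of the labels of the children. Hence $\dim W_{T,s}\lesssim2^{d|s|}$. The blocks with $|s|\le u$ span a space of dimension $\lesssim u^m2^{du}$, and the other blocks have total root mean square norm $\lesssim u^m2^{-au/2}$. This gives (i) for $K'$. The eigenvalues of $\Pi K'\Pi$ do not exceed those of $K'$.

(ii) Let $Q_R$ be $Q$ followed by restriction to the configurations with all $|p_i|\ge R$. Then $J=JQ_R$, and $Q_R$ commutes with $\Pi$. The symbols of the $Q_R\Phi_{\tau'}$ have supports of bounded volume and bounded overlap, and their squared values are $\lesssim t_R$. By Lemma~\ref{lem:diagrams} and (\ref{eq:overlap}), $\|Q_RK'Q_R\|\lesssim t_R$. This implies (ii) in both cases.

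(iii) Suppose that $A_{\tau'}$ is nonzero at two points $p,p'\in\cD_R$. The labels of the legs give $p_i'=\pm p_i+O(1)$, and the label of the root gives $\sum_ip_i'=\pm\sum_ip_i+O(1)$. All nonempty partial sums have length at least $R$, so all these signs agree. Hence $p'$ is within a constant distance $C_0$ of $p$ or of $-p$.

Let $\Gamma=\{\pm1\}$ in the first case and $\Gamma=\pm SO(d)$ in the second, acting on all momenta simultaneously. Consider the middle part of $\cD_R$, defined by (\ref{eq:region}) with $R/2$ on the right-hand side. In it choose a maximal family of $\Gamma$-orbits $O_j$ at mutual distances greater than $C_0+2$. Each orbit can be covered by $\lesssim R^\kappa$ unit balls, and the middle part has volume $\asymp R^{dm}$. By maximality, the family has $\gtrsim R^{dm-\kappa}$ members.

Let $E_j\subset\cD_R$ be the unit neighborhood of $O_j$. On $E_j$ each $|p_v|$ varies by $O(1)$, so only boundedly many steerable amplitudes are nonzero there. By (\ref{eq:amp}), one of them gives a function
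\[
v_j=\mathbf 1_{E_j}A_{\tau_j}\qquad\text{with}\qquad\|v_j\|^2\gtrsim t_R\vol E_j .
\]
The nonzero functions $A_{\tau_j}(p)\prod_v\chi_{\nu_v}(p_v)$ are amplitudes of the unconstrained network, and their sum is $A_{\tau_j}$. Let $\mathcal S_j$ be the set of those that do not vanish identically on $E_j$. They vanish on every other $E_i$, by the first paragraph. The set $E_j$ is a union of unit balls, so it can be covered by $\lesssim\vol E_j$ unit balls. Hence $|\mathcal S_j|\lesssim\vol E_j$. Since $\sum_{\tau'\in\mathcal S_j}\langle v_j,A_{\tau'}\rangle=\|v_j\|^2$, the Cauchy--Schwarz inequality gives
\[
\sum_{\tau'\in\mathcal S_j}|\langle v_j,A_{\tau'}\rangle|^2\ge\|v_j\|^4/|\mathcal S_j|\gtrsim t_R\|v_j\|^2 .
\]
By Lemma~\ref{lem:diagrams} and (\ref{eq:J}), every $v$ in the span of the $v_j$ satisfies
\[
\langle J^*v,K'J^*v\rangle\gtrsim t_R\|v\|^2\ge t_R\|J^*v\|^2 .
\]
In particular, $J^*$ is injective on this span. In the second case the sets $E_j$ are rotation invariant and the steerable amplitudes are equivariant, so $\Pi J^*v=J^*v$. Thus $K'$ may be replaced by $\Sigma$ in the last display, and the min-max principle gives (iii).
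\end{proof}

Define $R$ by $P=R^{(d+a)m-\kappa}$. Then $R^{-am}=P^{-a/(a+d-\kappa/m)}$ is the bound claimed in Theorem~\ref{thm:sep}. Ridge regression is linear in the labels. Its error is therefore the sum of the \emph{bias}, which is the error with noiseless labels, and the \emph{variance} caused by the noise. We show that for each $t$ one of them is $\gtrsim R^{-am}$.

\emph{Large ridge.} For a fixed target $u$, let $\hat u$ be the fit to its noiseless labels. Comparing the objective at $\hat u$ and at $0$ gives $t\,\E\|\hat u\|_\Sigma^2\le\|u\|^2$. So $u\mapsto\E\|\hat u-u\|^2$ is a bounded nonnegative quadratic form. By Lemma~\ref{lem:sigma}(ii),
\[
\E\|\hat u-u\|^2\ge\tfrac12\|Ju\|^2-\E\|J\hat u\|^2\ge\tfrac12\|Ju\|^2-C\,\frac{t_R}{t}\,\|u\|^2 .
\]
By Lemma~\ref{lem:diagrams}, the bias is at least the sum of this form over the steerable diagrams $u=\Phi_\tau$, $\tau\in\cT_R$. From (\ref{eq:amp}) and (\ref{eq:J}) we have $\sum_{\tau\in\cT_R}\|J\Phi_\tau\|^2\gtrsim R^{-am}$. All legs of these diagrams have $r\ge R$, so (\ref{eq:bessel}) and the boundedness of the $B_l$ give $\sum_{\tau\in\cT_R}\|\Phi_\tau\|^2\lesssim R^{-am}$. Hence there is a constant $C_1$ such that the bias is $\gtrsim R^{-am}$ for all $t\ge C_1t_R$.

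\emph{Small ridge.} Let $(\lambda'_j,e_j)$ be the eigenpairs of $\Sigma$, in decreasing order. Define the feature maps $\psi_iu=\sum_j(\lambda_j')^{1/2}\langle e_j,u\rangle e_j(f_i)\in V$, so that $\E\psi_i^*\psi_i=\Sigma$. With $G=\sum_{i\le P}\psi_i^*\psi_i$, the variance is
\[
\mathcal V(t)=\sigma^2\,\E\tr\big[\Sigma\,G(G+Pt)^{-2}\big]=\sigma^2P\ \E\big\|\Sigma^{1/2}(G+Pt)^{-1}\psi_P^*\big\|_{\rm HS}^2 .
\]
It is nonincreasing in $t$, so it suffices to bound it at $t=C_1t_R$. Put
\[
\psi=\psi_P,\qquad M=(G-\psi^*\psi+Pt)^{-1},\qquad Z=\Sigma^{1/2}M\Sigma^{1/2}.
\]
The identity $(G+Pt)^{-1}\psi^*=M\psi^*(1+\psi M\psi^*)^{-1}$ gives
\[
\mathcal V(t)\ge\sigma^2P\ \E\,\frac{\|\Sigma^{1/2}M\psi^*\|_{\rm HS}^2}{(1+\tr\psi M\psi^*)^2}.
\]
Condition on $f_1,\dots,f_{P-1}$. The numerator has mean $\tr Z^2$, and it is the squared norm of a polynomial of degree at most $m$ in $f_P$. By hypercontractivity and the Paley--Zygmund inequality, it is at least half its mean with probability at least some $c_0>0$. The quantity $\tr\psi M\psi^*$ has mean $\tr Z$, so it exceeds $2\tr Z/c_0$ with probability at most $c_0/2$. Therefore
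\begin{equation}\label{eq:var}
\mathcal V(t)\gtrsim P\ \E\,\frac{\tr Z^2}{(1+\tr Z)^2}.
\end{equation}

The operator $PtZ$ is the posterior covariance for the prior $\cN(0,\Sigma)$ after $P-1$ examples with noise variance $Pt=C_1R^{-\kappa}$. Apply Lemma~\ref{lem:ls} to the span of the first $\lfloor c_*(P-1)\rfloor$ eigenfunctions of $\Sigma$, and use Lemma~\ref{lem:sigma}(i). This gives
\[
\E\tr Z\lesssim1+R^\kappa P^{-a/d+\eta}\lesssim1
\]
for a small fixed $\eta$, because $am>\kappa$ is equivalent to $\frac ad\big((d+a)m-\kappa\big)>\kappa$.

To bound $\tr Z^2$, take $N\asymp R^{dm-\kappa}$ with $\lambda'_N\gtrsim t_R$, as provided by Lemma~\ref{lem:sigma}(iii). In the basis $e_j$ we have $M_{jj}\ge1/(M^{-1})_{jj}$. So for $j\le N$
\[
Z_{jj}\ge1/\zeta_j,\qquad\zeta_j=\sum_{i<P}|e_j(f_i)|^2+Pt/\lambda_j',\qquad\E\zeta_j\lesssim P .
\]
By convexity, $\tr Z^2\ge\sum_{j\le N}\zeta_j^{-2}\ge N^3/(\sum_{j\le N}\zeta_j)^2$. Markov's inequality now shows that, with probability at least $1/2$, both $\tr Z\lesssim1$ and $\tr Z^2\gtrsim N/P^2$. Then (\ref{eq:var}) yields $\mathcal V(t)\gtrsim N/P\asymp R^{-am}$. This completes the proof of Theorem~\ref{thm:sep}.

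\section{Conclusion}

We have determined, up to constant factors, the spectrum and the Bayesian learning curve of the many-channel limit of nondegenerate polynomial steerable CNNs on Gaussian fields with a power-law spectrum. In every dimension $d\ge2$ the exponents are governed by $d_L=2-2^{-L}$. On the same noisy targets, ridge regression with the unconstrained kernel is polynomially slower. The same is true of its rotation average whenever $ak^L>\dim SO(d)$ and $d-\dim SO(d)/k^L>d_L$.

The mechanism is the separation of radial and angular modes. Each line of a steerable diagram carries only one unbounded label, the length of its momentum. The dominant diagrams have $2^L$ hard legs joined by a binary tree with $2^{L+1}-1$ lines, and $d_L$ is the ratio of these two numbers. Averaging over rotations removes at most $\dim SO(d)$ labels from a diagram as a whole, and this becomes negligible as the number of legs grows.

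The comparison concerns targets drawn from the steerable prior, and we make no claim that every equivariant target is learned faster. Our constants depend on the depth, the dimension and the field types. Non-polynomial activations, field types that grow with the sample size, and gradient training with feature learning are not covered.

\end{document}
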